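# Pure Exploration with Adversarial Feedback Graphs and Hidden Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russo, Song and Pacchiano (2025) determined the asymptotic sample complexity of best arm identification with a stochastic feedback graph. They assume that the graph never changes and that the learner can tell which edges were activated. We remove both assumptions. Suppose that an adaptive adversary picks the graphs from an unknown set, and let $T$ be the largest characteristic time on the convex hull of that set. With $K$ arms and $L=\ln(1/\delta)$, our algorithm stops after $T\big(L+\tilde O(K^{1/4}L^{3/4}+K)\big)$ rounds in expectation, at every risk level $\delta$. The constant $T$ is optimal. The remainder is optimal up to logarithms once $K\gtrsim\ln^3L$. When a zero reward cannot be told from a missing observation, we find the exact characteristic time and attain it. In particular, the best arm is identifiable unless the rewards are rescaled Bernoulli variables.

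## 1 INTRODUCTION

In many sequential experiments, trying one action also reveals something about the others. A feedback graph (Mannor and Shamir, 2011) records which rewards each action reveals. Bandit feedback and full information are two special cases.

In regret minimization it is common to let an adversary change the graph in every round (Alon et al., 2017). Cohen et al. (2016) do so with stochastic rewards and graphs that the learner never sees.

For pure exploration with fixed confidence, Russo et al. (2025) extended the theory of Garivier and Kaufmann (2016) to an unknown stochastic graph $G$. They proved a lower bound with a characteristic time $T^\star(G)$. Their Theorem 3 shows that the algorithm TaS-FG satisfies $\limsup_{\delta\to0}\mathbb E[\tau]/\ln(1/\delta)\le T^\star(G)$. This guarantee is asymptotic, and it needs a fixed graph. It also needs the activations to be revealed or the rewards to be continuous. For discrete rewards with unrevealed activations, they show only that the Bernoulli case is unidentifiable.

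Related asymptotic results cover unknown but fixed mediators (Poiani et al., 2023) and post-action contexts (Abouei et al., 2026). Degenne et al. (2019) and Poiani et al. (2025) give finite-confidence bounds when the learner observes the arm it selects.

We extend the theorem of Russo et al. in two directions.

- We attain the optimal leading constant for adversarial graphs, with a bound valid for every $\delta$ (Theorem 3) and a nearly matching lower bound on the remainder (Theorem 2).
- We determine the characteristic time for unrevealed activations and rewards with an atom at zero (Theorems 1 and 4). This case was open even for a fixed graph.

Our sampling rule treats identification as a game, as in Degenne et al. (2019). Competing with the convex hull of an opponent's moves is the idea of opportunistic approachability (Bernstein et al., 2014). The closest algorithm is that of Marinov et al. (2026), who obtain the rate $t^{-1/4}$ under full information by pairing a slow learner with a restarted fast one. Huang et al. (2023) combine queue weights with an adversarial bandit algorithm in a similar spirit. Here the constraints depend on unknown means, and the error must be multiplicative because observations can be arbitrarily rare.

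## 2 PROBLEM SETTING

### 2.1 Time-Varying Graphs

The vertices, or arms, form the set $V=[K]$ with $K\ge2$. Rewards come from a non-degenerate exponential family with densities $\exp(\theta x-b(\theta))$ and an open natural parameter space. Let $\mathcal M$ be its open interval of means. The vector $\mu\in\mathcal M^K$ has a unique best arm $a^\star$. Round $t$ has three steps.

1. The environment, knowing the past, assigns to each vertex a law on $\{0,1\}^K$. The means of these laws are the rows of a matrix $G_t\in[0,1]^{K\times K}$, which the learner never sees.
2. The learner selects $V_t$, possibly using fresh randomness.
3. An activation vector $Y_t$ is drawn from the law assigned to $V_t$. Rewards $R_{t,u}$ with means $\mu_u$ are drawn independently of each other and of everything else. The learner observes $Z_{t,u}=Y_{t,u}R_{t,u}$ for all $u$.

Russo et al. consider $G_t\equiv G$ with independent activations. A graph is *observable* if none of its columns is zero.

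**Definition 1.** Activations are *visible* if $Y_t$ is revealed, or if the rewards have no atom at zero, so that $Z_t$ determines $Y_t$ almost surely. Otherwise they are *hidden*.

### 2.2 Best Arm Identification and Characteristic Times

An algorithm has a sampling rule, a stopping time $\tau$ and a recommendation $\hat a$. It is *$\delta$-PC* if $\mathbb P(\tau<\infty,\hat a\ne a^\star)<\delta$ for every $\mu$ and every environment.

**Notation.** Put $L=\ln(1/\delta)$, $\Delta_u=\mu_{a^\star}-\mu_u$ for $u\neq a^\star$, and $\Delta_{a^\star}=\min_{u\ne a^\star}\Delta_u$. Let $d(y,x)$ be the KL divergence between the reward laws with means $y$ and $x$, extended in $y$ as a Cramér transform. Let $\mathrm{kl}$ be the Bernoulli divergence, and $\mathrm{kl}_+(q,p)=\mathrm{kl}(q,p)\mathbf 1_{\{q>p\}}$. The letter $\omega$ always denotes a probability vector.

**Visible activations.** Let $M_u(t)$ count the observations of arm $u$, and let $\hat\mu_u(t)$ be their average. The evidence carried by counts $m\in\mathbb R_+^K$ and the characteristic time of Russo et al. are
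$$F_\mu(m)=\min_{u\ne a^\star}\ \min_{x\in[\mu_u,\mu_{a^\star}]}\big\{m_{a^\star}d(\mu_{a^\star},x)+m_ud(\mu_u,x)\big\},\qquad T^\star(G)^{-1}=\max_\omega F_\mu(G^\top\omega).$$
As a minimum of nonnegative linear forms, $F_\mu$ is monotone and superadditive.

**Hidden activations.** Let $p(x)\in(0,1)$ be the probability that a reward of mean $x$ is nonzero. Let $d_+(y,x)$ be the KL divergence between the reward laws with means $y$ and $x$, both conditioned to be nonzero. Define
$$\phi(q;y,x)=q\,d_+(y,x)+\mathrm{kl}_+(q,p(x)),$$
$$T^{\rm hid}(G)^{-1}=\max_\omega\ \min_{u\ne a^\star}\ \min_{x\in[\mu_u,\mu_{a^\star}]}\ \sum_v\omega_v\sum_{w\in\{a^\star,u\}}\phi\big(G_{v,w}\,p(\mu_w);\mu_w,x\big).$$
The first term of $\phi$ is the evidence in the nonzero values. The second is the evidence in their frequency, which under mean $x$ cannot exceed $p(x)$ for any graph.

**Definition 2.** Let $T<\infty$ and $W\ge1$. An environment is *$(T,W)$-bounded* if, almost surely, the average of $G_t$ over every interval of at least $W$ rounds has characteristic time at most $T$. The characteristic time is $T^\star$ or $T^{\rm hid}$, according to the setting.

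If every $G_t$ lies in a set $\mathcal G$, we may take $W=1$ and let $T$ be the supremum of the characteristic time over $\operatorname{conv}\mathcal G$. Larger windows allow, for instance, periodic sequences in which no single graph is observable. The learner knows none of $T$, $W$ and $\mathcal G$.

## 3 SAMPLE COMPLEXITY LOWER BOUNDS

The results of this section are proved in Appendix A.

### 3.1 Lower Bound on the Leading Term

**Theorem 1.** *Consider a $\delta$-PC algorithm with $\delta<1/2$.*

*(a) With visible activations, for every $G\in\operatorname{conv}\mathcal G$ some environment with graphs in $\mathcal G$ forces $\mathbb E[\tau]\ge T^\star(G)\,\mathrm{kl}(\delta,1-\delta)$.*

*(b) With hidden activations, the fixed graph $G$ with independent activations forces $\mathbb E[\tau]\ge T^{\rm hid}(G)\,\mathrm{kl}(\delta,1-\delta)$.*

Part (a) adapts the bound of Russo et al. directly. The convex hull matters. If $\mathcal G$ consists of the $K$ graphs in which one vertex reveals everything and the others nothing, then the average graph is $K$ times harder than any member.

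**Proposition 1.** *Let activations be hidden and let $G$ be observable. Then $T^{\rm hid}(G)<\infty$ if and only if the support of the rewards has at least three points.*

Thus Poisson rewards, geometric rewards, and binomial rewards with two or more trials all have finite characteristic times.

### 3.2 Lower Bound on the Remainder

**Theorem 2.** *There are universal constants $c,C_0>0$ with the following property. Let $K,L\ge C_0$, and take unit-variance Gaussian rewards with $\mu=(1,0,\dots,0)$. For every $\delta$-PC algorithm there are $T\in\{4,6\}$ and a deterministic sequence of graphs, with $T^\star\le T$ on its convex hull, such that*
$$\mathbb E[\tau]\ge T\big(L+c\max\{K,\ K^{1/3}L^{2/3}\}\big).$$
*If $K\ge C_0\ln^3L$, the term $K^{1/3}L^{2/3}$ may be replaced by $K^{1/4}L^{3/4}/\ln^2L$.*

**Discussion.** Classical bandits admit a remainder of order $\sqrt L$ up to logarithms (Degenne et al., 2019). Changing graphs therefore have a polynomial cost in the second term.

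They also make randomization necessary. Against a deterministic rule such as TaS-FG, let $G_t$ be the all-ones matrix with row $V_t$ set to zero. The learner observes nothing, although every average of these graphs has a row with all entries at least $1-1/K$.

## 4 CaS-FG ALGORITHM

CaS-FG (Cover and Stop for Feedback Graphs) makes repeated calls to one covering routine and stops by a likelihood ratio test. Its sampling rule does not depend on $\delta$. The proofs are in Appendix B.

### 4.1 Covering Routine

Suppose that there are $n$ actions. Playing $v$ in round $t$ returns a gain vector $y_t\in[0,1]^J$, whose conditional mean $H_t(v,\cdot)$ is fixed before the action is drawn. The goal is to make every coordinate of $\sum_ty_t$ large.

> **Cover$(\varepsilon,N,P)$.** Set $\alpha=\varepsilon/N$, $\eta=\varepsilon/n$, and $w_j=1$ for $j\in[J]$. Run $P$ phases. At the start of a phase, set $z_v=1$ for all $v$. In each round:
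>
> 1. Draw $v$ with probability $\rho_t(v)=(1-\varepsilon)z_v/\|z\|_1+\eta$, and observe $y_t$.
> 2. Put $\pi_t=w/\|w\|_1$ and $r_t=\langle\pi_t,y_t\rangle$.
> 3. For the drawn action, set $z_v\leftarrow z_v/(1-\eta r_t/\rho_t(v))$.
> 4. For all $j$, set $w_j\leftarrow w_j(1-\alpha y_{t,j})$.
>
> The phase ends as soon as the sum of its $r_t$ reaches $N$.

Phases end by progress and not by time, as in multiplicative-weights algorithms for packing and covering (Garg and Könemann, 2007). Step 3 uses the biased gain estimator of Audibert and Bubeck (2010).

### 4.2 Estimation Procedure and Sampling Rule

**Visible activations.** Let $y\in\mathcal M^K$ have a unique best arm $a$. For $u\ne a$ and $\kappa\in[0,1]$, put $x=y_u+\kappa(y_a-y_u)$. Let $c_{u,\kappa}(y)\in\mathbb R_+^K$ have entry $d(y_a,x)$ at $a$, entry $d(y_u,x)$ at $u$, and zeros elsewhere.

Set $t_0=0$ and $t_k=2^{2^k}$ for $k\ge1$. Epoch $k$ consists of the rounds in $(t_{k-1},t_k]$ and uses $h=\lceil12\ln(Kt_k)\rceil$. It runs stages with $\varepsilon=\frac18,\frac1{16},\dots$ and is interrupted after round $t_k$. The actions of Cover are the $K$ vertices. A stage has two steps.

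1. *Estimation.* Start from $S=V$. For $s=\frac12,\frac14,\dots$, while $|S|>1$:
   - run Cover$\big(\frac14,\ 16Kh+h/(\varepsilon s)^2,\ 2h\big)$ with gains $(Y_{t,u})_{u\in S}$;
   - set $\tilde\mu_u=\hat\mu_u(t)$ for $u\in S$;
   - remove from $S$ each $u$ with $\tilde\mu_u<\max_{w\in S}\tilde\mu_w-s$.
2. *Covering.* Let $c_1,\dots,c_J$ list the vectors $c_{u,\kappa}(\tilde\mu)$ with $\kappa\in\{0,\varepsilon,\dots,1\}$, and put $D=\max\{1,\max_j\|c_j\|_1\}$. Run Cover$(\varepsilon,\ Kh/\varepsilon^2,\ h^2/\varepsilon^2)$ with gains $\langle c_j,Y_t\rangle/D$. Skip this step if the vectors are undefined.

The first step is a form of successive elimination (Even-Dar et al., 2006).

**Hidden activations.** Put $X_{t,u}=\mathbf 1_{\{Z_{t,u}\ne0\}}$. The function $\phi(\cdot\,;y,x)$ is convex. Its tangent at $q\in[0,1)$ is
$$\phi_q(q';y,x)=q'\big(d_+(y,x)+\lambda\big)-\ln\big(1-p(x)+p(x)e^\lambda\big),\qquad\lambda=\big(\operatorname{logit}q-\operatorname{logit}p(x)\big)^+.$$
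We make the point of tangency part of the action.

Split time into segments, the $k$-th of length $k$, and there set $\varepsilon=1/\lceil4+\ln k\rceil$. An action is a pair $(v,g)$, where $v$ is the vertex played and $g\in\{0,\varepsilon,\dots,1\}^K$ is a guess of its row. There are $n_k=K(1+1/\varepsilon)^K$ actions. Put $h=1+\ln n_k+\ln^2k$.

At the start of the segment, compute the maximum likelihood estimate $\tilde\mu$ from the nonzero observations, under the conditioned laws. If it does not exist or has no unique best arm, play uniformly random actions. Otherwise let $a$ be its best arm, and run Cover$(\varepsilon,n_kh/\varepsilon^2,\infty)$ until the segment ends.

There is one gain coordinate for each $u\ne a$ and each $x=\tilde\mu_u+\kappa(\tilde\mu_a-\tilde\mu_u)$ with $\kappa\in\{0,\varepsilon,\dots,1\}$. Its *score* is
$$\sum_{w\in\{a,u\}}\phi_{g_wp(\tilde\mu_w)}(X_{t,w};\tilde\mu_w,x).$$
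The gain is $(1+\text{score}/D)/2$, where $D$ is the maximum of $1$ and all possible absolute scores in the segment.

### 4.3 Stopping Rule and Sample Complexity Guarantees

With visible activations, put $\Psi_u(x)=M_u(t)\,d(\hat\mu_u(t),x)$ and $r(t)=2$.

With hidden activations, a *cell* is the set of rounds of one segment in which one action $(v,g)$ was played. Let $\hat q_{\mathcal C,u}$ be the average of $X_{\cdot,u}$ over the cell $\mathcal C$. Let $M_u(t)$ count the nonzero observations of $u$. Let $\hat d_u(x)$ be the Cramér transform of the conditioned law with parameter $x$, evaluated at the average of these observations. It equals $d_+(\hat\mu_u,x)$ whenever the estimate $\hat\mu_u$ exists. Put
$$\Psi_u(x)=M_u(t)\,\hat d_u(x)+\sum_{\mathcal C}|\mathcal C|\,\mathrm{kl}_+(\hat q_{\mathcal C,u},p(x)),\qquad r(t)=2+2\sum_kn_k,$$
where $k$ runs over the segments begun by round $t$. Terms without observations are zero.

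In both cases let
$$\Lambda(t)=\max_a\ \min_{u\ne a}\ \inf_{x\le x'}\ \{\Psi_a(x)+\Psi_u(x')\}.$$
With visible activations this is the usual statistic $F_{\hat\mu(t)}(M(t))$. Let $\beta(t,\delta)$ be the least $\beta\ge0$ with $(23t(\beta+1))^{r(t)}e^{-\beta}\le\delta/(2Kt^2)$. Substitution shows that
$$\beta(t,\delta)\le L+O\big(r(t)\ln(K\,r(t)\,t\,(2+L))\big).\tag{1}$$
The algorithm stops when $\Lambda(t)\ge\beta(t,\delta)$ and recommends a maximizing arm $a$.

**Proposition 2.** *CaS-FG is $\delta$-PC in both settings.*

**Theorem 3 (visible activations).** *In every $(T,W)$-bounded environment and for every $\delta\in(0,1)$,*
$$\mathbb E[\tau]\le T\big(L+CA^{1/4}L^{3/4}+CA\big),\qquad A=\Big(K+\frac{W^2}{KT^2}\Big)\ln^3\!\big(e+KTW(1+L)\big).$$
*The constant $C$ depends only on the reward family and on a compact interval $\mathcal I\subset\mathcal M$ containing the means. Moreover, $\limsup_{\delta\to0}\tau/L\le T$ almost surely.*

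The algorithm does not know $\mathcal I$. The gaps and the edge probabilities enter the bound only through $T$. Taking $G_t\equiv G$ and $\delta\to0$ gives the three guarantees in Theorem 3 of Russo et al. By Theorem 1(a), the constant $\sup_{G\in\operatorname{conv}\mathcal G}T^\star(G)$ is optimal for every $\mathcal G$, even if the learner knows $\mathcal G$.

**Theorem 4 (hidden activations).** *Suppose that the support of the rewards has at least three points. In every $(T,W)$-bounded environment, CaS-FG stops almost surely, and*
$$\limsup_{\delta\to0}\frac{\tau}{L}\le T\quad\text{almost surely},\qquad\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{L}\le T.$$

By Theorem 1(b), the optimal constant is therefore $T^{\rm hid}(G)$ for a fixed graph with independent activations. It is $\sup_{G\in\mathcal G}T^{\rm hid}(G)$ against an adversary confined to a convex set $\mathcal G$.

## 5 CONCLUSIONS

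Asymptotically optimal identification needs neither a stationary graph nor visible activations. With visible activations and $K\gtrsim\ln^3L$, we also determined the worst-case remainder up to logarithms.

Three questions remain. For large fixed $K$, we only place the exponent of the remainder in $[2/3,3/4]$. For a fixed graph, we do not claim that our remainder is optimal. For hidden activations, our guarantee is asymptotic and the number of actions $(v,g)$ is exponential in $K$.

## References

- Abouei, A. M., Shahverdikondori, M., Emamjomeh, E., and Kiyavash, N. (2026). Best arm identification with unknown post-action context distribution. arXiv:2611.33024.
- Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., and Shamir, O. (2017). Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*
- Audibert, J.-Y. and Bubeck, S. (2010). Regret bounds and minimax policies under partial monitoring. *JMLR*.
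- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Aumann, R. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.
- Bernstein, A., Mannor, S., and Shimkin, N. (2014). Opportunistic approachability and generalized no-regret problems. *Math. Oper. Res.*
- Cohen, A., Hazan, T., and Koren, T. (2016). Online learning with feedback graphs without the graphs. *ICML*.
- Degenne, R., Koolen, W., and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Garg, N. and Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
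- Huang, J., Golubchik, L., and Huang, L. (2023). Queue scheduling with adversarial bandit learning. arXiv:2303.01745.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
- Magureanu, S., Combes, R., and Proutiere, A. (2014). Lipschitz bandits: regret lower bounds and optimal algorithms. *COLT*.
- Mannor, S. and Shamir, O. (2011). From bandits to experts: on the value of side-observations. *NeurIPS*.
- Marinov, T. V., Mohri, M., Okoroafor, P., Schneider, J., and Zimmert, J. (2026). Efficient opportunistic approachability. arXiv:2602.21328.
- Poiani, R., Bernasconi, M., and Celli, A. (2025). Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
- Poiani, R., Metelli, A. M., and Restelli, M. (2023). Pure exploration under mediators' feedback. Preprint.
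- Russo, A., Song, Y., and Pacchiano, A. (2025). Pure exploration with feedback graphs. *AISTATS*. arXiv:2503.07824.

# Supplementary Material

## A Sample Complexity Lower Bounds

### A.1 The Leading Term

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). If $\mathbb E[\tau]<\infty$, the expected log-likelihood ratio at $\tau$ between two models is at least $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$, for every event $E$ determined at time $\tau$. If the models have different best arms, it is thus at least $\mathrm{kl}(\delta,1-\delta)$. Alternatives with ties are handled by small perturbations and continuity. Throughout this appendix we may assume $\mathbb E[\tau]<\infty$.

*Proof of Theorem 1.* (a) In an environment that ignores the rewards, replacing $\mu$ by $\mu'$ gives the expected log-likelihood ratio $\sum_u\mathbb E[M_u(\tau)]\,d(\mu_u,\mu_u')$. Hence
$$F_\mu(\mathbb E[M(\tau)])\ge\mathrm{kl}(\delta,1-\delta)\ge L-1.\tag{2}$$
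Draw the $G_t$ independently from a finitely supported law on $\mathcal G$ with mean $G$. By Wald's identity, $\mathbb E[M(\tau)]=\mathbb E[\tau]\,G^\top\omega$, where $\mathbb E[\tau]\,\omega_v$ is the expected number of plays of $v$. The claim follows from (2).

(b) When $v$ is played, $Z_{t,w}$ is nonzero with probability $q=G_{v,w}p(\mu_w)$. Under $(G',\mu')$ this probability is $q'=G'_{v,w}p(\mu'_w)$. By the chain rule, the two laws of $Z_{t,w}$ have divergence $\mathrm{kl}(q,q')+q\,d_+(\mu_w,\mu_w')$. The choice $G'_{v,w}=\min\{1,q/p(\mu'_w)\}$ makes this equal to $\phi(q;\mu_w,\mu'_w)$. The divergences add over $w$ by independence. Move the means of $a^\star$ and $u$ to $x$, and minimize over $u$ and $x$. ∎

*Proof of Proposition 1.* With three or more support points, the conditioned laws form a non-degenerate exponential family. Hence $d_+(y,x)>0$ for $y\ne x$. For uniform $\omega$, the objective is then continuous and positive on each interval $[\mu_u,\mu_{a^\star}]$.

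With two support points, $d_+=0$. Both $\mathrm{kl}_+$ terms vanish when $x$ is the endpoint with the larger value of $p$. ∎

### A.2 The Remainder: Proof of Theorem 2

Symbols introduced here are local, and all constants are universal.

**Step 1: the term $K$.** Let a uniformly random vertex $v_0$ reveal everything, and let the others reveal nothing. Then $T^\star=4$. By (2), the expected number of plays of $v_0$ is at least $4(L-1)$.

Continue the sampling rule arbitrarily after $\tau$. Its first $\lfloor K/2\rfloor$ plays miss $v_0$ with probability at least $1/2$. It stops without any observation with probability less than $2\delta$, since its behavior on that event does not depend on $\mu$. So for some $v_0$,
$$\mathbb E[\tau]\ge4(L-1)+(\tfrac12-2\delta)\lfloor K/2\rfloor\ge4(L+cK).$$
This gives the term $K$. It proves the whole theorem when $L/K$ is bounded by a constant, so assume from now on that $L/K$ is large.

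**Step 2: comparing integers.** For an integer $N\ge10$ we need $Q$ frequencies $\xi_s$ and a margin $\gamma$ with
$$f(x):=\frac1{2Q}\sum_{s=1}^Q\sin(\xi_sx)\ge\gamma\qquad\text{for }x=1,\dots,2N.\tag{3}$$
A first choice is $Q=1$, $\xi_1=\pi/(4N)$ and $\gamma=1/(4N)$.

A second choice is $Q=\lceil50\ln^3(4N)\rceil$ and $\gamma=1/(10\ln(4N))$. To obtain it, draw the frequencies independently with density $1/(\xi\ln(4N))$ on $[1/(4N),1]$. The sine integral satisfies $\mathrm{Si}(x)\ge0.9$ for $x\ge1$, and $\mathrm{Si}(x)\le x$ for $x\ge0$. Hence
$$\mathbb E\sin(\xi x)=\frac{\mathrm{Si}(x)-\mathrm{Si}(x/(4N))}{\ln(4N)}\ge\frac{0.4}{\ln(4N)}.$$
By Hoeffding's inequality, (3) fails at a given $x$ with probability at most $1/(4N)$. A union bound yields suitable frequencies. This is a sampled version of the classical logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Step 3: the graphs.** Put $n=\lfloor K/(12Q)\rfloor$, assume $n\ge4$, and let $\varepsilon=\gamma/(96N)$. Label the vertices by tuples
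$$(k,s,\alpha,r)\in[3]\times[Q]\times\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}\times[n],$$
using every label at least once. Call $r$ the color of the vertex.

Fix a coloring $\chi:\{-N,\dots,N\}^3\to[n]$. For a site $j$ of this cube, a vertex $v$ with label $(k,s,\alpha,r)$, and $z\in[-N,N]^3$, let
$$g_j(v,z)=\frac12+\frac{\sin(\alpha-\xi_sj_k)\,(z_k-j_k)}{16N}-\varepsilon\mathbf 1_{\{r\ne\chi(j)\}}.$$
Index eight suboptimal arms by $\sigma\in\{\pm1\}^3$. The graph $G^j$ has entries $G^j_{v,\sigma}=g_j(v,N\sigma)$, and all its other entries equal $1$. Activations are independent.

We claim that $T^\star\le6$ on the convex hull of these graphs. Take a distribution $\lambda$ on $\{\pm1\}^3$. Put $z=N\sum_\sigma\lambda_\sigma\sigma$, and let $i$ be a site with $\|z-i\|_\infty\le1/2$. Let $\omega$ give mass $(1+\cos(\alpha-\xi_si_k))/(12Q)$ to the label $(k,s,\alpha,\chi(i))$. We have $\sum_\alpha(1+\cos(\alpha-a))\sin(\alpha-a')=2\sin(a-a')$, and $g_j$ is affine in $z$. Therefore
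$$\sum_{v,\sigma}\omega_vG^j_{v,\sigma}\lambda_\sigma=\frac12+\frac1{48N}\sum_{k=1}^3f(i_k-j_k)(z_k-j_k)-\varepsilon\mathbf 1_{\{\chi(i)\ne\chi(j)\}}.$$
The $k$-th summand is zero if $i_k=j_k$. Otherwise it is at least $\gamma/2$, because $f$ is odd and satisfies (3). So the right side is at least $1/2$ for every $j$.

By the minimax theorem, each $G$ in the hull admits an $\omega$ with $(G^\top\omega)_\sigma\ge1/2$ for all $\sigma$. Here $F_\mu(m)=\min_{u\neq 1}m_1m_u/(2(m_1+m_u))$, so $F_\mu(G^\top\omega)\ge1/6$. This proves the claim.

**Step 4: a random sequence.** Choose the values of $\chi$ independently and uniformly. Let $S_1=0,S_2,\dots$ be an independent simple random walk on $\mathbb Z^3$, frozen when it reaches the boundary of the cube. Put
$$P=\lfloor N^2/100\rfloor,\qquad B=\lfloor n/(400\varepsilon^2)\rfloor,\qquad t_*=PB,$$
and assume $t_*\le L/16$. For $b\le P$, use the graph $G^{S_b}$ in the $b$-th block of $B$ rounds. Keep $G^{S_P}$ afterwards. A round is a *mistake* if the color played differs from the color of the current site.

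The walk on $\mathbb Z^3$ never returns to its origin with probability greater than $0.65$ (Pólya). It is frozen within $P$ steps with probability at most $P/N^2\le0.01$. By time reversal, each $S_b$ is a new site with probability at least $1/2$.

At a new site, condition on the walk, the other colors and the history before the block. The current color is then uniform, and we argue as in Auer et al. (2002). Let $\mathbb P_r$ be the law of the block when this color is $r$. Let $\mathbb P_0$ be its law when $\varepsilon$ is subtracted for every color. If $B_r$ counts the plays of color $r$, then $\mathrm{KL}(\mathbb P_0,\mathbb P_r)\le50\varepsilon^2\,\mathbb E_0[B_r]$. Indeed, each such play changes eight Bernoulli parameters in $[3/8,5/8]$ by $\varepsilon$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_r\frac{\mathbb E_r[B_r]}B\le\frac1n+\sqrt{\frac{25\varepsilon^2B}n}\le\frac12.$$
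Thus the first $t_*$ rounds contain at least $t_*/4$ mistakes in expectation.

Swapping $\mu_1$ and $\mu_2$ costs divergence at most $1$ per round. Hence $L\cdot\mathbb P(\tau\le t_*,\hat a=1)\le t_*+\ln2$, and so $\mathbb P(\tau\le t_*)\le1/8$. The expected number of mistakes up to $\tau$ is therefore at least $t_*/8$.

**Step 5: the cost of mistakes.** Fix the sequence of graphs and take $x=2/3$ in (2). For every $\sigma$,
$$\tfrac1{18}\mathbb E[\tau]+\tfrac29\mathbb E[M_\sigma(\tau)]\ge L-1.$$
Average this inequality with the weights $\lambda_\sigma=\prod_k\frac12(1+\sigma_kS_{P,k}/N)$, which satisfy $N\sum_\sigma\lambda_\sigma\sigma=S_P$. Then average over the sequence.

A round $t$ with current site $S_b$ contributes $\mathbb E[\mathbf 1_{\{\tau\ge t\}}\,g_{S_b}(V_t,S_P)]$ to the weighted count. The walk is a martingale, and its later steps cannot influence $V_t$ or $\{\tau\ge t\}$. Since $g$ is affine in its last argument, we may replace $S_P$ by $S_b$. (The walk acts like the belief martingale of Aumann and Maschler, 1995.) Now $g_{S_b}(V_t,S_b)$ equals $\frac12-\varepsilon$ on a mistake and $\frac12$ otherwise. It follows that
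$$\mathbb E[\tau]\ge6(L-1)+\varepsilon t_*/6,$$
and some deterministic sequence satisfies the same bound.

It remains to choose $N$. We have $t_*\asymp KN^4/(Q\gamma^2)$. Let $c_1$ be a small constant.

- With the first choice in Step 2, take $N=\lfloor c_1(L/K)^{1/6}\rfloor$. Then $\varepsilon t_*\asymp K^{1/3}L^{2/3}$.
- With the second, take $N=\lfloor c_1(L/K)^{1/4}\rfloor$. Then $\varepsilon t_*\asymp KN^3/\ln^2(4N)\ge cK^{1/4}L^{3/4}/\ln^2L$.

In both cases $t_*\le L/16$ because $c_1$ is small, and $N\ge10$ because $L/K$ is large. The hypotheses on $K$ give $n\ge4$. For large $C_0$, the additive constant $6$ is absorbed. ∎

## B Analysis of CaS-FG

### B.1 Covering Routine

Put $\bar r_t(v)=\langle\pi_t,H_t(v,\cdot)\rangle$. Given $h$, call a phase *regular* if, after each of its rounds and for every $v$,
$$\eta\sum_i\bar r_i(v)\le\ln z_v+h,$$
where the sum runs over the rounds of the phase so far.

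**Lemma 1.** *Let $\varepsilon\le1/4$, $h\ge\max\{1,\ln n\}$ and $N\ge nh/\varepsilon^2$.*

*(a) Given the past, a phase is irregular with probability at most $ne^{-h}$.*

*(b) After $P'$ complete phases, every coordinate of $\sum_ty_t$ is at least $(1-\varepsilon)P'N-N(\ln J)/\varepsilon$.*

*(c) Suppose that the average $\bar H$ of $H_t$ over any interval of at least $W$ rounds satisfies $\max_\omega\min_j(\bar H^\top\omega)_j\ge\gamma$. Then a regular phase, complete or not, lasts at most $\max\{W,e^{6\varepsilon}N/\gamma\}$ rounds.*

*Proof.* (a) In round $t$, the quantity $1/z_v$ is multiplied by a positive factor with conditional mean $1-\eta\bar r_t(v)$. Hence $\exp(\eta\sum_i\bar r_i(v))/z_v$ is a supermartingale starting at $1$. Apply Ville's inequality for each $v$.

(b) Each round multiplies $\|w\|_1$ by $1-\alpha r_t$. Also $1-\alpha y\ge(1-\alpha)^y$ for $y\in[0,1]$. Therefore
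$$(1-\alpha)^{\sum_ty_{t,j}}\le w_j\le Je^{-\alpha P'N}.$$
Take logarithms, and use $-\ln(1-\alpha)\le\alpha/(1-\alpha)$ and $\alpha\le\varepsilon$.

(c) Let $I$ be an initial part of the phase, with $|I|\ge W$ and last round $t$. Coordinatewise, $\pi_{i+1}\le\pi_i/(1-\alpha r_i)$. The $r_i$ of the phase before round $t$ sum to less than $N$, so $\pi_i\ge(1-\varepsilon)\pi_t$ for $i\in I$. Consequently
$$\max_v\sum_{i\in I}\bar r_i(v)\ge(1-\varepsilon)\gamma|I|.$$
In round $i$, the norm $\|z\|_1$ increases by $z_v\eta r_i/(\rho_i(v)-\eta r_i)\le\|z\|_1\,\eta r_i/(1-\varepsilon)$. Hence $\ln z_v\le\ln n+\eta(N+1)/(1-\varepsilon)$ for all $v$. Regularity now gives
$$(1-\varepsilon)\gamma|I|\le\frac{N+1}{1-\varepsilon}+\frac{2nh}\varepsilon\le\frac{1+3\varepsilon}{1-\varepsilon}N.$$
Finally, $(1+3\varepsilon)/(1-\varepsilon)^2\le e^{6\varepsilon}$. ∎

### B.2 Stopping Rule

Call $M_u\,d(\hat\mu_u,\mu_u)$ a *basic term* in the visible setting. In the hidden setting, the basic terms are $M_u\hat d_u(\mu_u)$ and $|\mathcal C|\,\mathrm{kl}_+(\hat q_{\mathcal C,u},p(\mu_u))$. The next bound follows the method of Magureanu et al. (2014).

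**Lemma 2.** *Let $D_1,\dots,D_r$ be distinct basic terms at a fixed time $t$. Then $\mathbb P(\sum_iD_i\ge\beta)\le(23t(\beta+1))^re^{-\beta}$.*

*Proof.* Each term has the form $D_i=m_i\sup_\lambda(\lambda\bar y_i-\psi_i(\lambda))$, with a count $m_i\le t$ and an empirical mean $\bar y_i$. Here $\psi_i$ is the log-moment generating function of the reward, of the conditioned reward, or of $\mathrm{Ber}(p(\mu_u))$. In the last case $\lambda\ge0$.

For fixed $\lambda_1,\dots,\lambda_r$, the process $\exp\sum_im_i(\lambda_i\bar y_i-\psi_i(\lambda_i))$ is a supermartingale. To see this, condition on the past, the action and $Y_t$. The arms then contribute independent factors. An activated arm contributes a factor of mean $1$. An inactive arm contributes at most $1$, because the Bernoulli $\psi_i$ is nonnegative for $\lambda\ge0$.

Split the event according to $m_i$, the side of the true mean on which $\bar y_i$ lies, and $l_i=\lfloor\min\{D_i,\beta\}\rfloor$. There are at most $(3t(\beta+1))^r$ pieces, and each has $\sum_il_i\ge\beta-r$.

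On a piece, $\bar y_i$ lies beyond the first point on its side at which $D_i$ reaches $l_i$. Choose a nearly optimal $\lambda_i$ at that point, with the corresponding sign. Then $m_i(\lambda_i\bar y_i-\psi_i(\lambda_i))\ge l_i-1$ on the whole piece. By Markov's inequality, the piece has probability at most $e^{2r-\beta}$. Since $3e^2<23$, the bound follows. ∎

*Proof of Proposition 2.* If $a\ne a^\star$ is recommended at time $t$, then $\Psi_a(\mu_a)+\Psi_{a^\star}(\mu_{a^\star})\ge\beta(t,\delta)$. This sum has $r(t)$ basic terms, so the event has probability at most $\delta/(2Kt^2)$. Sum over $a$ and $t$. ∎

### B.3 Sample Complexity with Visible Activations

In this subsection, $c$ and $C$ denote positive constants that depend only on the family and on $\mathcal I$. Fix a compact interval $\mathcal I'\subset\mathcal M$ whose interior contains $\mathcal I$.

**Lemma 3.**

*(a) For $x\in\mathcal I$, we have $d(y,x)\ge c(y-x)^2$ if $y\in\mathcal I'$, and $d(y,x)\ge c$ otherwise.*

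*(b) For every $u\in V$, $F_\mu(m)\le C\Delta_u^2m_u$. In particular, $T\ge c$.*

*(c) Let $\mu'\in(\mathcal I')^K$ satisfy $|\mu_u'-\mu_u|\le\zeta\Delta_u$ for all $u$, with $\zeta\le1/4$. Then $F_{\mu'}(m)$ is within a factor $e^{C\zeta}$ of $F_\mu(m)$. The minimum of $\langle c_{u,\kappa}(\mu'),m\rangle$ over $u\ne a^\star$ and $\kappa\in\{0,\varepsilon,\dots,1\}$ is within a factor $e^{C(\zeta+\varepsilon)}$ of $F_\mu(m)$.*

*Proof.* If $\sigma^2(\cdot)$ is the variance function of the family, then
$$d(y,x)=(x-y)^2\int_0^1\frac{s\,ds}{\sigma^2(y+s(x-y))}.$$
On $\mathcal I'\times\mathcal I'$ the integral is positive and its logarithm is Lipschitz. With the monotonicity of $d(\cdot,x)$ on each side of $x$, this gives (a). For (b), take $x$ to be an endpoint in the definition of $F_\mu$.

For (c), note that $\mu'$ has best arm $a^\star$. The two entries of $c_{u,\kappa}(\mu)$ are $\kappa^2\Delta_u^2$ and $(1-\kappa)^2\Delta_u^2$, each times such an integral. Passing to $\mu'$ multiplies the gap by a factor in $[1-2\zeta,1+2\zeta]$, and moves the arguments of the integrals by at most $C\zeta$. So each entry changes by a factor of at most $e^{C\zeta}$. Rounding $\kappa$ to the grid, towards the nearer of $0$ and $1$, increases each entry by a factor of at most $e^{C\varepsilon}$. ∎

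Let $\mathcal E_k$ be the event that all phases of epoch $k$ are regular and that $M_u(t)\,d(\hat\mu_u(t),\mu_u)\le h$ for all $u$ and all $t\le t_k$. By Lemmas 1(a) and 2,
$$\mathbb P(\mathcal E_k^c)\le Kt_ke^{-h}+23Kt_k^2(h+1)e^{-h}\le t_k^{-4}.$$

**Lemma 4.** *Suppose that $\mathcal E_k$ holds and that $h$ exceeds a suitable constant. Let $m$ count the observations in an initial part of epoch $k$ with $Tx$ rounds. Then*
$$F_\mu(m)\ge x-C\Big((Kh^3)^{1/4}x^{3/4}+Kh^3+\frac{hW^2}{KT^2}\Big).$$

*Proof.* Consider a stage with parameter $\varepsilon$, and put $N=Kh/\varepsilon^2$.

*Accuracy of the estimates.* By Lemma 1(b), the call at scale $s$ collects at least $h^2/(\varepsilon s)^2$ observations of each $u\in S$. For large $h$, Lemma 3(a) then gives $\tilde\mu_u\in\mathcal I'$ and $|\tilde\mu_u-\mu_u|\le\varepsilon s$.

So $a^\star$ is never removed. An arm removed at scale $s$ has $\Delta_u\ge s/2$, and a suboptimal arm that survives has $\Delta_u\le2s$. The final estimates therefore satisfy the hypothesis of Lemma 3(c) with $\zeta=2\varepsilon$.

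*Length of the estimation step.* In a call at scale $s$, every $u\in S$ has $\Delta_u\le Cs$. By Lemma 3(b), Lemma 1(c) applies with $\gamma=1/(Cs^2T)$. Each phase thus lasts at most $W+CTN$ rounds. Completing the $i$-th call takes at least $4^i$ rounds, so at most $h$ calls are started. The step lasts at most $Ch^2(W+TN)$ rounds.

*The covering step.* If this step starts, then $\varepsilon^{-2}\le t_k$, and so $\ln J\le h$. Also $1\le D\le C$. By Lemma 3(c), Lemma 1(c) applies with $\gamma=e^{-C\varepsilon}/(DT)$. Each phase thus lasts at most $\max\{W,e^{C\varepsilon}DTN\}$ rounds. By Lemmas 1(b) and 3(c), the observations from $P'$ complete phases have evidence at least
$$e^{-C\varepsilon}DN\big((1-\varepsilon)P'-h/\varepsilon\big).\tag{4}$$
In particular, a complete stage has evidence at least $cKh^3/\varepsilon^4$.

*Early stages.* Call a stage early if $W>TN$, that is, if $\varepsilon^{-2}<W/(TKh)$. Such a stage lasts at most $CWh^2/\varepsilon^2$ rounds. Summing a geometric series, the early stages together last at most $ChW^2/(KT)$ rounds.

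*Other stages.* Suppose that the covering step of another stage has run for $t'$ rounds. Then $t'\le CTNh^2/\varepsilon^2$, and at least $t'e^{-C\varepsilon}/(DTN)-1$ phases are complete. By (4), its evidence is at least $t'/T-CKh^3/\varepsilon^3$. The estimation step lasts at most $CTKh^3/\varepsilon^2$ rounds. The same bound therefore holds when $t'$ is the length of any initial part of the stage.

*Summation.* Let $\varepsilon$ now belong to the current stage. Superadditivity gives
$$F_\mu(m)\ge x-CKh^3/\varepsilon^3-ChW^2/(KT^2).$$
This proves the lemma if $\varepsilon=1/8$. Otherwise the preceding stage is complete, so $F_\mu(m)\ge cKh^3/\varepsilon^4$. If the last quantity is at least $x$, we are done. If not, then $Kh^3/\varepsilon^3\le C(Kh^3)^{1/4}x^{3/4}$. ∎

*Proof of Theorem 3.* Put $x=t/T$, $K'=K+W^2/(KT^2)$ and $A_t=K'\ln^3(Kt)$. Let $t$ exceed a suitable constant and lie in epoch $k$. Then $t_{k-2}<\sqrt t\le t_{k-1}$ and $t_k<t^2$. So $\mathcal E_{k-1}\cap\mathcal E_k$ has probability at least $1-2/t^2$, and $h\le C\ln(Kt)$ in both epochs.

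Work on this event, and apply Lemma 4 to both epochs. Discarding the earlier rounds loses at most $\sqrt t/T\le C\sqrt x$. Hence
$$F:=F_\mu(M(t))\ge x-C(A_t^{1/4}x^{3/4}+A_t).$$
By Lemma 3(b), $d(\hat\mu_u(t),\mu_u)\le C\Delta_u^2h/F$. If $F/h$ exceeds a large constant, parts (a) and (c) of Lemma 3, with $\zeta=C\sqrt{h/F}$, give $\Lambda(t)\ge F-C\sqrt{hF}$. Otherwise this inequality is trivial after enlarging $C$. The positive part of its right side is nondecreasing in $F$, so $\Lambda(t)\ge\min\{F,x\}-C\sqrt{hx}$. Therefore
$$\Lambda(t)\ge x-C(A_t^{1/4}x^{3/4}+A_t).$$

Suppose in addition that $x\ge L$ and $\tau>t$. By (1),
$$x\le L+C(A_t^{1/4}x^{3/4}+A_t).\tag{5}$$
Young's inequality gives $x\le2L+CA_t$. Since $A_t\le CA+CK'\sqrt x$, it follows that $x\le C(L+A+K'^2)$. As $T\ge c$, this implies $A_t\le CA$, and then $x\le C(L+A)$. Substituting in (5) gives
$$t\le\bar t:=T\big(L+CA^{1/4}L^{3/4}+CA\big).$$

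Thus $\mathbb P(\tau>t)\le2/t^2$ for all $t>\bar t$, and $\mathbb E[\tau]\le\bar t+C$. Additive constants are absorbed because $TA\ge c$.

The events $\mathcal E_k$ do not depend on $\delta$. By the Borel–Cantelli lemma, almost surely all but finitely many hold. Then $\tau\le\bar t+1$ for all small $\delta$, which proves the almost sure statement. ∎

### B.4 Sample Complexity with Hidden Activations

*Proof of Theorem 4.* Here constants may depend on $K$, $\mu$, $T$, $W$ and the family. All $o(\cdot)$ terms are deterministic and refer to $t\to\infty$.

Let round $t$ lie in segment $k_t\sim\sqrt{2t}$. Call segment $k$ *late* if $\sqrt{k_t}\le k<k_t$. The late segments contain $t-O(\sqrt t)$ rounds.

**Step 1: a good event.** With probability $1-O(t^{-2})$, the following statements hold.

1. All phases of late segments are regular.
2. Every segment $k$ that is late, or immediately precedes a late one, contains at least $\sqrt k$ nonzero observations of each arm.
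3. $M_u\hat d_u(\mu_u)\le\ln^2t$ for all $u$, at all times up to $t$.
4. $\Psi_u(\mu_u)\le t^{2/3}$ for all $u$, at time $t$.

Statement 1 follows from Lemma 1(a). Statements 3 and 4 follow from Lemma 2, since $r(t)=t^{1/2+o(1)}$.

For statement 2, note that $\phi(q;y,x)\le Cq$ for $y,x$ in a compact interval. Take $x$ to be an endpoint in the definition of $T^{\rm hid}$. This shows that each column of the average graph of a segment of length $k\ge W$ has an entry at least $c$. Each vertex is played with probability at least $\varepsilon/K$. So the conditional means $\bar X_{i,u}$ of the $X_{i,u}$ sum to at least $ck/\ln k$ over the segment. The supermartingale $\exp\sum_i((1-e^{-1})\bar X_{i,u}-X_{i,u})$ bounds the failure probability by $\exp(\sqrt k-ck/\ln k)$.

Work on this event. By statements 2 and 3, the estimate $\hat\mu$ at time $t$ and the estimates $\tilde\mu$ of all late segments exist and are within $o(1)$ of $\mu$.

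**Step 2: scores.** Consider an interval of at least $W$ rounds in a late segment $k$, with average graph $\bar G$. Draw $v$ from an optimal allocation for $T^{\rm hid}(\bar G)$, and let $g$ be row $v$ of $\bar G$ rounded to the grid.

Scores are affine in $X_t$, and $\phi_q(q;y,x)=\phi(q;y,x)$. Moreover, $\phi_q(q';y,x)$ is uniformly continuous in all four arguments when $y,x$ lie in a compact interval and $q$ is bounded away from $1$. So this mixed action has average expected score at least $1/T-o(1)$ in every coordinate.

Apply Lemma 1(b) and (c) with $\gamma=\frac12+(1/T-o(1))/(2D)$. We have $D\le C$ and $\varepsilon=o(1)$. Also $N\ge W$ for large $t$, and $N(1+\ln J)/\varepsilon=o(k)$. Hence every coordinate gains at least $\gamma k-o(k)$. Equivalently, its total score in the segment is at least $k/T-o(k)$.

**Step 3: the statistic.** Since $\hat\mu$ exists,
$$\Psi_w(x)=\sum_{\mathcal C}|\mathcal C|\,\phi(\hat q_{\mathcal C,w};\hat\mu_w,x).$$
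Fix $u\ne a^\star$ and $x\in[\mu_u,\mu_{a^\star}]$. Discard the cells outside late segments, whose terms are nonnegative.

In each remaining cell, bound $\phi$ from below by its tangent at $g_wp(\tilde\mu_w)$, which is constant on the cell. Then replace $\hat\mu$ by $\tilde\mu$, and $x$ by the nearest grid point of the segment. By uniform continuity, this costs $o(1)$ per round. Step 2 gives, uniformly in $u$ and $x$,
$$\Psi_{a^\star}(x)+\Psi_u(x)\ge t/T-o(t).\tag{6}$$

To treat all pairs $x\le x'$, we show that $\phi(q;y,x)$ is convex in the natural parameter $\theta$ of $x$. Let $b_+(\theta)=b(\theta)+\ln p(x)$ be the log-partition function of the conditioned family. We have $\mathrm{kl}_+(q,p(x))=\inf_{0<q'\le p(x)}\mathrm{kl}(q,q')$. Write $q'=e^{b_+(\theta)-s}$ with $s\ge b(\theta)$. Then
$$q\,d_+(y,x)+\mathrm{kl}(q,q')=(\text{an affine function of }(\theta,s))-(1-q)\ln\big(1-e^{b_+(\theta)-s}\big).$$
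This is jointly convex, because $b_+$ is convex and $z\mapsto-\ln(1-e^z)$ is convex and increasing. Minimizing over $s\ge b(\theta)$ preserves convexity.

Each $\Psi_w$ is therefore nonnegative and quasi-convex in $x$. Given $x\le x'$, let $x''$ be the projection of $x$ onto $[\mu_u,\mu_{a^\star}]$. It lies between $\mu_{a^\star}$ and $x$, and also between $\mu_u$ and $x'$. Hence
$$\Psi_{a^\star}(x)+\Psi_u(x')\ge\Psi_{a^\star}(x'')+\Psi_u(x'')-\Psi_{a^\star}(\mu_{a^\star})-\Psi_u(\mu_u).$$
With (6) and statement 4, this shows that $\Lambda(t)\ge t/T-o(t)$ with probability $1-O(t^{-2})$.

**Step 4: stopping.** By the Borel–Cantelli lemma, $\liminf_t\Lambda(t)/t\ge1/T$ almost surely. For fixed $\delta$ we have $\beta(t,\delta)=o(t)$, so $\tau<\infty$ almost surely.

Fix $\zeta>0$. By (1), $\beta(t,\delta)\le L+o(t)$ uniformly over $L\le t/T$. For all small $\delta$ and all $t\ge(1+\zeta)TL$, the good event at time $t$ therefore implies $\tau\le t$. This gives $\mathbb E[\tau]\le(1+\zeta)TL+O(1)$, and $\limsup_{\delta\to0}\tau/L\le(1+\zeta)T$ almost surely. Letting $\zeta\to0$ completes the proof. ∎
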